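# Concept learning with convex hypotheses in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a polynomial-time approximation scheme for the minimizing disagreement problem with convex $k$-hedra in three dimensions, where $k$ is part of the input. Given $n$ labeled points, a randomized algorithm finds in $n^{O(1/\epsilon^3)}$ time a $k$-hedron that makes at most $\epsilon n$ more errors than the best one. Hence, for every fixed accuracy, $k$-hedra are properly agnostic PAC-learnable under arbitrary distributions in time polynomial in $k$. In four dimensions this is impossible unless NP = RP. The main tool is a combinatorial theorem: any $n$ points in general position in three dimensions carry a graph of degree $\delta^{-O(1)}$ which, for every subset, contains all its convex hull edges except those incident to some $O(\delta n)$ points.

## 1 Minimizing Disagreement with Many Halfspaces

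Real data are seldom separated by a hyperplane, and their labels are seldom free of errors. An intersection of halfspaces is a more flexible classifier that is still easy to interpret. We would like to fit one to noisy data without the number of halfspaces entering the exponent of the running time.

A *$k$-hedron* is the set that remains when at most $k$ open halfspaces are removed from space. Given a training sequence of $n$ labeled points, the *minimizing disagreement problem* asks for a $k$-hedron that misclassifies as few of them as possible. Let $\chi$ map the positive examples to $+1$ and the negative ones to $-1$. It is equivalent to maximize the *bichromatic discrepancy*, the sum of $\chi$ over the examples inside the hypothesis ([DGM]). A solution within an additive $\epsilon n$ is what is needed for *proper agnostic PAC-learning*, where nothing is assumed about the distribution or the labels and the learner must output a $k$-hedron ([Ha], [KSS]).

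Dobkin and Gunopulos ([DG]) solve the three-dimensional problem exactly in $O(n^{3k-1}\log n)$ time. They ask for better algorithms in higher dimensions and for good approximations in reasonable time. In the plane, dynamic programming removes $k$ from the exponent ([F]; see [EGR] for recent bounds). In three dimensions the exact problem is NP-hard when $k$ is unbounded ([ALP]).

Fast algorithms are known under additional assumptions. If the labels are consistent with a $k$-hedron, we have a covering problem, to which the greedy method ([BEHW]) and local search ([MR]) apply. Random classification noise can be tolerated with a larger hypothesis class ([BGMST]), and there are proper agnostic learners for the Gaussian distribution ([TV]). For arbitrary points and labels in three dimensions we know of no earlier scheme whose running time is polynomial in $k$.

We give such a scheme (Theorem 4). Its output has at most $k$ halfspaces, and the exponent of its running time depends only on $\epsilon$. No such scheme exists in four dimensions unless NP = RP (Theorem 5). Under that assumption, three is the largest dimension in which intersections of halfspaces are properly agnostic PAC-learnable in polynomial time at every fixed accuracy.

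The closest technique is the separator method of Adamaszek and Wiese ([AW]), which Mustafa, Raman and Ray ([MRR]) apply to weighted covering by halfspaces in three dimensions. We follow them in cutting an optimal solution recursively and searching over the possible pieces. There are about $\log n$ levels, so a cut may spoil only an $\epsilon/\log n$ fraction of the points, and it needs about $\epsilon^{-1}\log n$ edges. Naming each edge takes $\log n$ bits, which makes the method quasi-polynomial.

Our main observation is that a constant number of bits per edge is enough on average. In §2 we show that most hull edges of all subsets of a point set lie in one sparse graph. In §3 and §4 we use such graphs to obtain a dynamic program with polynomially many states. In §5 we compute the graphs, by running the same dynamic program with the graphs of smaller random samples. The learning results are in §6.

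In §§2–5, $S$ is a set of $n$ points in $\mathbb R^3$ with no four coplanar. The final results do not need this assumption. Halfspaces are open, logarithms are in base 2, and implied constants are absolute. We use the RAM model with exact arithmetic.

## 2 The exposed matchings of a point set

We start with a standard fact. Its second part is the sampling argument of Clarkson and Shor ([CS]).

**Lemma 1** *For $X\subseteq S$ there is a graph on $X$ with at most $4|X|$ edges in which every halfspace induces a connected subgraph. For an integer $D\ge2$, at most $11D|X|$ pairs of points of $X$ lie in a halfspace that contains at most $D$ points of $X$.*

**Proof** If $|X|\le4$ take the complete graph. Otherwise take the edges of the convex hull, and join each interior point to four hull vertices whose tetrahedron contains it. The hull vertices in a halfspace induce a connected graph, and a halfspace that contains an interior point contains one of its four neighbors.

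For the second part, keep each point with probability $1/D$. The graph of the sample has at most $4|X|/D$ edges in expectation. Each pair in question is an edge of it with probability at least $D^{-2}(1-1/D)^{D-2}\ge 1/(eD^2)$. □

A set $M$ of disjoint pairs of points is an *exposed matching* if each pair $e\in M$ lies in a halfspace $g_e$ that contains no other point matched by $M$. We fix these halfspaces for each matching. Disjoint hull edges of a subset of $S$ form an exposed matching, and so does any subset of an exposed matching.

The halfspace $g_e$ may contain most of $S$. The next lemma shows that it usually contains few points that resemble an endpoint of $e$. Given exposed matchings $M_1,\dots,M_m$, not necessarily distinct, the *type* of a point is the set of indices $i$ for which $M_i$ matches it. For $A\subseteq S$, let $A_I$ be the set of points of $A$ of type $I$. For $a\in A_I$ and $i\in I$, we call $(a,i)$ *deep* if the halfspace of the pair of $M_i$ containing $a$ has at least $m$ points of $A_{I\setminus\{i\}}$.

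**Lemma 2** *At most $64|A|$ pairs $(a,i)$ are deep.*

**Proof** Let $X_I$ consist of $A_I$ and a random sample, at rate $1/m$, of $\bigcup_{i\in I}A_{I\setminus\{i\}}$. A point is eligible for at most $m$ of these samples, so $\sum_I\mathbb E|X_I|\le2|A|$.

Let $(a,i)$ be deep, with $a\in A_I$ and $a\in e\in M_i$. Every point of $X_I$ outside $A_{I\setminus\{i\}}$ is matched by $M_i$. Therefore
$$g_e\cap X_I\subseteq e\cup A_{I\setminus\{i\}}.$$
With probability more than $1/2$, $g_e$ contains a sampled point of $A_{I\setminus\{i\}}$. In that case the graph of Lemma 1 on $X_I$ has an edge from some $x\in e$ to some $z\in A_{I\setminus\{i\}}$.

For fixed $I$, the point $z$ determines $i$, and then $x$ determines $e$, leaving two choices for $a$. There are at most $8|X_I|$ directed edges. So half the number of deep pairs is at most $16\sum_I\mathbb E|X_I|\le32|A|$. □

We can now answer a geometric analogue of the question of Ruzsa and Szemerédi on induced matchings ([RS]).

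**Theorem 1** *Let $0<\delta\le1/2$. A family of exposed matchings in $S$, each with at least $\delta n$ pairs and no two sharing a pair, has at most $K(\delta)=\delta^{-O(1)}$ members.*

**Proof** Suppose there are $K$ matchings, with $N\ge K\delta n$ pairs in all. An *incidence* is a point together with a matching that matches it, so there are $2N$ incidences. The *frequency* of a point is the fraction of the matchings that match it. Points of frequency below $\delta/4$ account for at most $N/4$ incidences, which we call bad. We divide the other points into $O(\log(1/\delta))$ classes, each with frequencies in an interval $[\alpha,2\alpha)$, where $\delta/4\le\alpha\le1$.

Fix a class $A$ and put $m=\lceil1024/\alpha\rceil$. Draw $m-1$ matchings independently and uniformly, and divide $A$ into *parts* according to type. Call an incidence of $a\in A$ bad if the type of $a$ has more than $2^{15}$ elements, or if the halfspace of the incidence contains more than $m+1$ points of the part of $a$.

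The expected size of a type is at most $2048$, so the first event has probability at most $1/16$. For the second, draw an $m$-th matching. If its incidence with $a$ is bad in the second way, then $(a,m)$ is deep. By Lemma 2 and symmetry, the expected number of such $a$ is at most $64|A|/m\le\alpha|A|/16$. A random matching has at least $\alpha|A|$ incidences in $A$ on average. So we can fix the $m-1$ draws in such a way that at most $1/8$ of the incidences of $A$ are bad.

After doing this for every class we have at most $N/2$ bad incidences. Hence at least $N/2$ pairs have no bad incidence, and these pairs are distinct. Only $\delta^{-O(1)}$ parts have types of size at most $2^{15}$. Each of our pairs lies in the union $X$ of two such parts, and its halfspace contains $O(1/\delta)$ points of $X$. Lemma 1 gives $K\delta n/2\le\delta^{-O(1)}n$. □

To get the graph described in the abstract, take the union of a maximal family as in Theorem 1, and delete the edges at the at most $\delta n$ points of degree above $K(\delta)/\delta$. Every exposed matching outside this graph has at most $2\delta n$ pairs. So, for each subset of $S$, the hull edges outside the graph are covered by $4\delta n$ points. We make this construction efficient in §5.

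## 3 Walls and regions

Fix four points of $S$, the *root*, and let $o$ be their centroid. A *wall* is a segment $e=uv$ with $u,v\in S$, together with a halfspace $h_e$ whose boundary passes through $u$, $v$ and a third point $w\in S$. We call $uvw$ the triangle of the wall. For a set $\mathcal W$ of walls with distinct segments, let $H(\mathcal W)$ be the union of their halfspaces.

A set $V\subseteq S$ is *compatible* with $\mathcal W$ if it contains the root and the endpoints of the walls, and is disjoint from $H(\mathcal W)$. If such a set exists, $\mathcal W$ is a *wall system*. The walls are then edges of the simplicial polytope $\operatorname{conv}V$, which has $o$ in its interior.

The *sector* of a wall is the union of the rays from $o$ through its segment. The *regions* of $\mathcal W$ are the connected components of the complement of the sectors. They correspond to the faces of the plane graph that $\mathcal W$ forms on the boundary of $\operatorname{conv}V$. We write $\mathcal W(\Gamma)$ for the walls on the boundary of a region $\Gamma$; note that $\Gamma$ is also a region of $\mathcal W(\Gamma)$.

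The *facets of $\Gamma$* are the facets of $\operatorname{conv}V$ whose relative interiors lie in $\Gamma$, and their vertices are the *vertices of $\Gamma$*. For a facet $f$, let $h_f$ be the halfspace beyond $f$. The next lemma shows that a region depends on the rest of the system only through its own walls.

**Lemma 3** *Let $V$ be compatible with $\mathcal W$.*

*(a) Let $h$ be a halfspace that contains no root point and no endpoint of a wall. If $h\setminus H(\mathcal W)$ is not empty, it lies in one region $\Gamma$, and $h\subseteq\Gamma\cup H(\mathcal W(\Gamma))$.*

*(b) If $f$ is a facet of a region $\Gamma$, then $h_f\subseteq\Gamma\cup H(\mathcal W(\Gamma))$.*

*(c) For every region, $\Gamma\cap H(\mathcal W)\subseteq H(\mathcal W(\Gamma))$.*

**Proof** The part of the sector of $e$ outside $h_e$ is the triangle $\Delta_e$ with base $e$ and apex $o$. Suppose a convex set $B$ misses $\Delta_e$ for all $e\in\mathcal W(\Gamma)$. Then $B\setminus H(\mathcal W(\Gamma))$ is convex and misses the boundary of $\Gamma$. So it lies in $\Gamma$ or is disjoint from $\Gamma$.

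In (a), $h$ misses every $\Delta_e$. Thus $h\setminus H(\mathcal W)$ is convex and misses all sectors, and we take $B=h$. In (b), take $h_f$ together with the centroid of $f$, which lies in $\Gamma\setminus H(\mathcal W)$. In (c), for $e\notin\mathcal W(\Gamma)$, take $h_e$ together with the midpoint of $e$, which lies in neither $\Gamma$ nor $H(\mathcal W)$. □

We will place walls along planar separators. We need a variant of the cycle separator theorem ([Mi]) with vertex costs (compare [Dj]), in which an edge also pays for the third vertex of its triangle. The proof adapts the extremal argument of [AST].

**Lemma 4** *Give the facets of a simplicial 3-polytope nonnegative weights, and its vertices nonnegative costs $c(v)$ with $D=(\sum_vc(v)^2)^{1/2}>0$. Let $c(f)$ be the largest cost of a vertex of the facet $f$. There is a connected set $Z$ of edges, with an incident facet $f(e)$ for each $e\in Z$, such that $\sum_{e\in Z}c(f(e))\le40D$ and each face of $Z$ is a single facet or has at most half the total weight.*

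**Proof** Order the vertices by cost, and call the last vertex of a facet its *top*. An edge $e$ is *usable* if it contains the top of an incident facet. We take that facet as $f(e)$ and give $e$ the length $c(f(e))\le D$. A facet has at most one unusable edge. So the faces of the graph of usable edges, which we call cells, are triangles and quadrilaterals.

Call a disc *heavy* if it has more than half the weight. If the boundary of a cell has no heavy side, it serves as $Z$. Otherwise, among the usable simple cycles of length at most $20D$ that bound a heavy disc, choose one, $C$, whose disc has the fewest facets. If this disc is a cell, let $Z$ consist of all edges of its one or two facets, with arbitrary $f(e)$.

Assume the disc is not a cell. A *chord* is a usable path through the disc between two distinct vertices of $C$. If both cycles formed by some chord have length at most $20D$, then neither new disc is heavy, and $C$ together with the chord serves as $Z$. We show that such a chord exists.

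Suppose not. Then each chord is longer than the shorter arc of $C$ between its ends. So distances between vertices of $C$, measured along the usable edges of the closed disc, equal distances along $C$. A cell of the disc adjacent to an edge of $C$ supplies a chord with at most three edges, so $C$ is longer than $17D$.

Let $d(v)$ be the distance in the closed disc from a fixed vertex of $C$. Take $t\in(0,3D)$ that is not a value of $d$. Say that an edge *crosses* if $t$ lies between the values of $d$ at its ends. Exactly two edges of $C$ cross. Their farther ends $v_1,v_2$ satisfy $t<d(v_i)<t+D$, so they are at distance at least $2t$ from each other.

Each facet has zero or two crossing edges. Hence a chain of facets in the disc, with consecutive facets sharing a crossing edge, joins these two edges. The top $v$ of a facet in the chain satisfies $|d(v)-t|\le c(v)$. Consecutive tops $v,v'$ are within distance $c(v)+c(v')$, and the first and last tops are within their own costs of $v_1$ and $v_2$. After removing repetitions from the sequence of tops we get
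$$t\le\sum_{v:\ |d(v)-t|\le c(v)}c(v).$$
Integration over $t\in(0,3D)$ gives $9D^2/2\le2D^2$, a contradiction. □

## 4 A decomposition with short descriptions

A *ranking* of a point set $R$ assigns a positive integer to each pair of its points. It is *$\kappa$-sparse* if, for every $r$, each point is in at most $2^{\kappa r}$ pairs of rank at most $r$. A random ranking is *good* if, for every integer $r\ge0$, the largest exposed matching with all ranks above $r$ has expected size at most $3\cdot2^{-r}|R|$. In this section we assume that good rankings are available. The constant $\kappa$ will affect only the running time.

Put $L=\lceil\log n\rceil$ and $p_j=2^{j-L}$. Fix an integer $0\le J\le L$ and write $p=p_J$. For $j=0,\dots,J$, form $F_j$ by including each point of $S$ independently with probability $p_j$, and put $R_j=F_0\cup\dots\cup F_j$. Thus $\mathbb E|R_j|\le2p_jn$. Let $\rho_j$ be a good ranking of $R_j$, obtained from $R_j$ and fresh random bits.

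Let $j(u)$ be the first index with $u\in F_{j(u)}$. For $u,v\in R_j$ we define
$$r_j(uv)=\min\bigl\{L,\ \max\{\rho_j(uv),\ 1+j-j(u),\ 1+j-j(v)\}\bigr\},$$
and for other pairs $r_j(uv)=L$. A pair in $R_j$ with $r_j>r$ has $\rho_j>r$ or has a point in $R_{j-r}$. Therefore
$$\mathbb E\bigl[\text{largest size of an exposed matching in }R_j\text{ with all }r_j>r\bigr]\le8\cdot2^{-r}p_jn.\tag{1}$$

From now on each wall carries a level $j$. Its *length* is the largest value of $r_j$ on a side of its triangle. The *size* of a wall system is the sum of its lengths, plus $L$ times its number of connected components.

**Lemma 5** *If the rankings are $\kappa$-sparse, with $\kappa\ge1$, the wall systems of size at most $\Lambda$ can be listed in $2^{O(\kappa\Lambda)}n^{O(1)}$ time.*

**Proof** A point $u$ is an endpoint of $2^{O(\kappa r)}$ walls of length $r$. Indeed, for $r<L$ there are at most $r$ possible levels, and at most $2^{\kappa r}$ choices for each of the other two points of the triangle. For $r=L$ the bound is trivial.

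To describe a component, name one vertex with $L$ bits and perform a depth-first search. For each wall, record its length in unary and its index among the walls of that length at the current vertex. Record also the backtracking steps. The whole system takes $O(\kappa\Lambda)$ bits, and we try all such strings. □

Let us define the dynamic program. Let $\Omega$ be a multiset of at most $n$ points in space, and let $b\ge4$ be a parameter. A *state* is a pair $(\mathcal W,U)$. Here $\mathcal W$ is a wall system of size at most $1206\,bL$, and the *territory* $U$ consists of the points of $\Omega\setminus H(\mathcal W)$ in some union of regions of $\mathcal W$. The *reach* of the state is $U\cup(\Omega\cap H(\mathcal W))$. A system has at most $|\mathcal W|+1$ regions, so with $\kappa$-sparse rankings the states can be listed in $n^{O(\kappa b)}$ time.

A *plan* is a tree of states of height at most $9n^2$ that starts at $(\emptyset,\Omega)$. Each internal node $(\mathcal W,U)$ has one of two forms:

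- It has two children $(\mathcal W,U_1)$ and $(\mathcal W,U_2)$, where $U_1,U_2$ are disjoint subsets of $U$.
- It has one child $(\mathcal W',U')$, where $U'\subseteq U$ and $\Omega\cap H(\mathcal W')$ lies in the reach of $(\mathcal W,U)$. We call this a *step*. It *introduces* the walls of $\mathcal W'\setminus\mathcal W$ and *covers* the points of $U\cap H(\mathcal W')$.

A halfspace is *allowed* at a leaf if its intersection with $\Omega$ lies in the reach of the leaf.

**Lemma 6** *In a plan, the territory of a leaf misses the reach of every other leaf and the halfspace of every wall. Each point of $\Omega$ that lies in the halfspace of some wall of the plan is covered by exactly one step.*

**Proof** Territories and reaches can only shrink as we go down. At a node with two children, the reach of each child misses the territory of the other. Also, each territory misses the halfspaces of its own state. These three facts give the first claim.

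For the second, take a highest node that has the point in one of its wall halfspaces. The point lies in the territory of its parent, so that step covers it. The nodes whose territories contain the point form a path from the top of the tree, and only a step from the last of them can cover it. □

Any objective that is a sum of one term per step and one term per leaf can be optimized over all plans by dynamic programming on the state and the height. The rest of this section shows that a useful plan exists.

Fix an integer $1\le\lambda\le L$ and put $\Psi=(bL/\lambda)^2\ge b^2$. Given a wall system, a compatible set $V$, a set $A\subseteq S$ and a level $j$, we define
$$\mu(f)=1+p_j|h_f\cap A|,\qquad \psi(\Gamma)=\sum_{f\text{ a facet of }\Gamma}\mu(f)^2.$$
A region $\Gamma$ is *light* for $(V,A,j)$ if $\psi(\Gamma)\le\Psi$ and there is a function $y\ge0$ on its vertices with
$$\sum_vy(v)^2\le(bL)^2,\qquad r_j(uv)\le\max\{y(u),y(v)\}\ \text{ for each side }uv\text{ of a facet of }\Gamma.\tag{2}$$
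Let $\sigma(\Gamma)$ be the size of $\mathcal W(\Gamma)$, with the length of a wall counted twice if $\Gamma$ is on both sides of it. As in recursive divisions of planar graphs ([KMS]), we balance the content and the boundary of a region together.

**Lemma 7** *Let $\Gamma$ be light and have more than one facet. We can split it by new walls of level $j$, each with a facet $f$ of $\Gamma$ as its triangle and $h_f$ as its halfspace, so that:*

*(a) the values $\mu(f)$ of the new walls sum to at most $240\sqrt{\psi(\Gamma)}$;*

*(b) $\mathcal W(\Gamma)$ together with the new walls has size at most $\sigma(\Gamma)+242bL$;*

*(c) each resulting region $\Gamma'$ is light, has $\sigma(\Gamma')\le\sigma(\Gamma)/2+482bL$, and has a single facet or $\psi(\Gamma')\le\psi(\Gamma)/2$.*

**Proof** We work on the convex hull of the root and the vertices of $\Gamma$. Its facets include those of $\Gamma$. Let $m(v)$ be the largest $\mu(f)$ over the facets of $\Gamma$ at $v$. Put
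$$c(v)=\frac{y(v)}{bL}+\frac{m(v)}{\sqrt{\psi(\Gamma)}}$$
on the vertices of $\Gamma$, and $c=0$ elsewhere. Then $D\le1+\sqrt3<3$.

We apply Lemma 4 twice, with weight zero outside $\Gamma$. The weights $\mu(f)^2$ give a set $Z_1$. For $Z_2$, a facet of $\Gamma$ receives the lengths of the walls among its sides, and each component of $\mathcal W(\Gamma)$ adds $L$ to one facet of $\Gamma$ with a side in it. These weights sum to $\sigma(\Gamma)$.

The new walls are the edges $e$ of $Z_1\cup Z_2$ whose relative interiors lie in $\Gamma$, with triangles $f(e)$. Such a wall has $\mu(f(e))\le\sqrt{\psi(\Gamma)}\,c(f(e))$ and length at most $bL\,c(f(e))$. This proves (a) and bounds the total new length by $240bL$. Since $Z_i$ is connected, each connected piece of the new walls taken from $Z_i$ touches $\mathcal W(\Gamma)$ or is all of $Z_i$. So at most two components are added, which proves (b).

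Each $\Gamma'$ is a face of the plane graph $\mathcal W(\Gamma)\cup Z_1\cup Z_2$, and it inherits lightness from $\Gamma$. If it has one facet, then $\sigma(\Gamma')\le4L$. Otherwise it lies in a face of $Z_1$ of weight at most $\psi(\Gamma)/2$, and in a face $\Phi$ of $Z_2$ of weight at most $\sigma(\Gamma)/2$.

The boundary of a face meets each component of a plane graph in a connected set. All but at most two of the components that meet the boundary of $\Gamma'$ are components of $\mathcal W(\Gamma)$ disjoint from $Z_2$. Their weights $L$ lie in $\Phi$, and so do the weights for the sides of old walls that face $\Gamma'$. Hence $\sigma(\Gamma')\le\sigma(\Gamma)/2+2\cdot240bL+2L$. □

Let $Q\subseteq S$ be disjoint from the root and divided into *blocks* of one or two points. We build walls on the hulls of denser and denser samples of $Q$, and try to spoil few blocks. At level $j$ we will have:

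- a wall system $\mathcal W_j$;
- a compatible set $V_j$, consisting of the root and points of $Q\cap R_j$;
- a union of blocks $Q_j$ that misses $H(\mathcal W_j)$ and the endpoints of the walls.

All regions will be light for $(V_j,Q_j,j)$. These objects will depend only on the samples and rankings of levels at most $j$.

The *round* from level $j$ to level $j+1$ goes as follows. Before looking at $F_{j+1}$, apply Lemma 7 recursively, always for $(V_j,Q_j,j)$, until all regions have one facet. This defines a forest whose nodes of depth 0 are the regions of $\mathcal W_j$. A node of depth $i$ has $\psi\le2^{1-i}\Psi$. Let $\mathcal W^i$ consist of $\mathcal W_j$ and the walls that split nodes of depth less than $i$. Put
$$A^i=Q_j\setminus H(\mathcal W^i),\qquad V^i=V_j\cup(F_{j+1}\cap A^i).$$
A node of depth $i$ is a region of $\mathcal W^i$. We call it *heavy* if it is not light for $(V^i,A^i,j+1)$.

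Now descend the forest. We split the heavy nodes that we reach, and stop at nodes that are not heavy. At a heavy node with a single facet $f$, we stop and *discard* the points of $Q_j\cap h_f$. Let $\mathcal W_{j+1}$ consist of $\mathcal W_j$ and the walls of the splits performed. Let $A$ be the set of points of $Q_j\setminus H(\mathcal W_{j+1})$ that were not discarded. Put $V_{j+1}=V_j\cup(F_{j+1}\cap A)$. Finally, let $Q_{j+1}$ be the union of the blocks that lie in $A$ and contain no endpoint of a wall.

**Lemma 8** *All regions of $\mathcal W_{j+1}$ are light for $(V_{j+1},Q_{j+1},j+1)$. Put*
$$\nu=|V_j|+p_{j+1}|Q_j|,\qquad \beta=\mathbb E\nu+2^{-\lambda}p_{j+1}n.$$
*The expected number of heavy nodes is $O(\beta/\Psi)$, and the expected sum of $\psi$ over the regions at level $j+1$ is $O(\beta)$.*

**Proof** A facet beyond which we discarded remains a facet and has $\mu=1$. Its region is light, with $y=L$. Let $\Gamma$ be any other node where we stopped, and let $i$ be its depth. By Lemma 3(b,c), $A\cap\Gamma=A^i\cap\Gamma$, so $V_{j+1}\cap\Gamma=V^i\cap\Gamma$. The vertices of $\Gamma$ in $\operatorname{conv}V^i$ lie in $\Gamma$ or are endpoints of walls, so they belong to $V_{j+1}$. By Lemma 3(b), no point of $V_{j+1}$ lies beyond a facet of $\Gamma$ in $\operatorname{conv}V^i$. Thus $\Gamma$ has the same facets in both polytopes. Their values $\mu$ do not increase when $A^i$ is replaced by $Q_{j+1}$, so $\Gamma$ is light.

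For the estimates, write $q=p_{j+1}$, and let $\mu^i,\psi^i$ refer to $(V^i,A^i,j+1)$. We first condition on the levels up to $j$, which fixes the forest and the sets $A^i$.

Consider a halfspace that misses $V_j$, contains $x$ points of $A^i$, and is bounded by a plane through three points of $V_j\cup A^i$, of which $d$ are outside $V_j$. It defines a facet of $\operatorname{conv}V^i$ with probability
$$q^d(1-q)^x\le8e^{-qx/2}\,(q/2)^d(1-q/2)^x.$$
Sampling at rate $q/2$ gives $O(\nu)$ facets in expectation, and $(1+qx)^4e^{-qx/2}$ is bounded. So, as in [CS],
$$\mathbb E\sum_f\mu^i(f)^4=O(\nu).\tag{3}$$

For a node $\Gamma$ of depth $i$, let $N(\Gamma)$ be its number of facets in $\operatorname{conv}V_j$, plus the number of points of $F_{j+1}\cap Q_j\cap\Gamma$ outside $\operatorname{conv}V_j$. Each such point is beyond a facet of $\Gamma$, so $\mathbb EN(\Gamma)\le2\psi(\Gamma)$. The variance of $N(\Gamma)$ is at most its mean, and the means at depth $i$ sum to at most $2\nu$. Hence
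$$\sum_{\text{depth }i}\mathbb EN(\Gamma)^2=O(2^{-i}\Psi\nu).$$

Let $X(\Gamma)$ be $\psi^i(\Gamma)$ plus the sum of $\psi^{i+1}$ over the children of $\Gamma$. In each of $\operatorname{conv}V^i$ and $\operatorname{conv}V^{i+1}$, the closure of $\Gamma$ contains at most $3N(\Gamma)$ vertices, and so at most $6N(\Gamma)$ facets. Thus $X(\Gamma)$ is a sum of at most $12N(\Gamma)$ squares. If $Y(\Gamma)$ is the corresponding sum of fourth powers, then $X^2\le12NY$. By Hölder's inequality and (3),
$$\sum_{\text{depth }i}\mathbb EX^{4/3}=O\Bigl(\bigl(\sum\mathbb EN^2\bigr)^{1/3}\bigl(\sum\mathbb EY\bigr)^{2/3}\Bigr)=O\bigl(2^{-i/3}\Psi^{1/3}\nu\bigr).\tag{4}$$
Call a node of depth $i$ *large* if $X>\Psi/(12(1+i)^2)$. By (4) and Markov's inequality, the expected number of large nodes is
$$\sum_iO\bigl((1+i)^{8/3}2^{-i/3}\nu/\Psi\bigr)=O(\nu/\Psi).$$

We now remove the conditioning and count the heavy nodes of depth $i$ that are not large. For $r=1,\dots,L$, choose a maximal matching among the edges of $\operatorname{conv}V^i$ that avoid the root and have $r_{j+1}\ge r$. Let $y(v)$ be the largest $r$ for which $v$ is matched, or 0 if there is none, and put $y=L$ on the root. This function satisfies the second condition in (2). Let $n_r$ be the number of non-root vertices with $y\ge r$. The matchings are exposed, so (1) gives $\mathbb En_r=O(2^{-r}qn)$.

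A heavy node that is not large must have $\sum y^2>(bL)^2$. Set aside its root vertices, and the two other vertices with largest $y$. They contribute at most $6L^2\le(bL)^2/2$. Its vertices with $y\le\lambda+i$ contribute at most $3\psi^i(\Gamma)\lambda^2(1+i)^2\le(bL)^2/4$. So its remaining vertices, all with $y>\lambda+i$, contribute more than $(bL)^2/4$.

The incidence graph between the nodes of depth $i$ and their vertices is planar and bipartite, so each subgraph has at most twice as many edges as vertices. Apply this to the $n_r$ non-root vertices with $y\ge r$ and the nodes that have at least three of them. After two incidences per node are set aside, at most $2n_r$ remain. Summing over all depths, the expected number of heavy nodes that are not large is at most
$$\frac4{(bL)^2}\sum_{i\ge0}\ \sum_{r>\lambda+i}2r^2\,\mathbb En_r=O\Bigl(\frac{\lambda^22^{-\lambda}qn}{(bL)^2}\Bigr)=O(\beta/\Psi).$$

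Finally, each region at level $j+1$ has depth 0 or is a child of a heavy node. The regions of depth 0 contribute $O(\beta)$ to the expected sum of $\psi$, by (3). The children of a heavy node contribute at most $X\le\Psi+X^{4/3}/\Psi^{1/3}$. The last claim follows from (4) and the count of heavy nodes. □

**Theorem 2** *There are absolute constants $b_0$ and $C$ with the following property. Let $b\ge b_0$, let $1\le\lambda\le L$ be an integer, and let $Q$ and its blocks be fixed before sampling. To each outcome of the samples and rankings we can associate a wall system $\mathcal W$, a compatible set $V$ consisting of the root and points of $Q$, and a union of blocks $Q^*$, such that:*

*(a) there is a plan that introduces each wall of $\mathcal W$ once and no other wall, and whose leaves are the states $(\mathcal W(\Gamma),(\Omega\cap\Gamma)\setminus H(\mathcal W))$, one for each region $\Gamma$;*

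*(b) $Q^*$ misses $H(\mathcal W)$ and the endpoints of the walls;*

*(c) every region satisfies $\sum_f(1+p|h_f\cap Q^*|)^2\le b^2$, where $f$ ranges over its facets;*

*(d) $\mathbb E|\mathcal W|\le Cpn/b$, and*
$$\mathbb E|Q^*|+2^{-\lambda}n\ \ge\ 2^{-C\lambda/b}\bigl(|Q|+2^{-\lambda}n\bigr).$$

**Proof** Let $j_0\le J$ be the largest index with $p_{j_0}|Q|\le1$. We start at this level with no walls, with the root as $V_{j_0}$, and with $Q_{j_0}=Q$. The only region has $\psi\le16\le b^2$ and is light, with $y=L$. If $j_0=J$ we are done. Otherwise $p_{j_0}|Q|>1/2$, and we perform rounds until level $J$.

Put $v_j=\mathbb E|Q_j|+2^{-\lambda}n$, and assume inductively that $v_{i+1}\ge\frac34v_i$ for $j_0\le i<j$. Then $p_iv_i$ grows geometrically, so
$$\mathbb E|V_j|\le4+\sum_{j_0<i\le j}p_iv_{i-1}=O(p_jv_j).$$
Thus $\beta=O(p_jv_j)$ in Lemma 8.

A new wall with triangle $f$ spoils at most $|h_f\cap Q_j|+2\le2\mu(f)/p_j$ blocks, and a discard spoils at most $\mu(f)/p_j$. By Lemma 7(a), each heavy node therefore accounts for $O(\sqrt\Psi)$ walls and $O(\sqrt\Psi/p_j)$ lost points. So the round adds $O(p_jn/b)$ walls in expectation, and
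$$v_{j+1}\ge\bigl(1-O(\lambda/(bL))\bigr)v_j.$$
For large $b_0$ this maintains the inductive assumption.

At level $J$ we continue to split by Lemma 7 as long as a region has $\psi>b^2$. If such a region has a single facet, we discard the points of $Q_J$ beyond it. Let $\mathcal W$ be the resulting system and put $V=V_J$. Let $Q^*$ consist of the blocks of $Q_J$ that have no discarded point and satisfy (b). Then (c) holds.

Along a chain of regions treated in this last stage, $\psi$ drops by at least half at every split except possibly the last. Hence
$$\sum_{\Gamma\text{ treated}}\sqrt{\psi(\Gamma)}=\sum_f\mu(f)^2\sum_{\substack{\Gamma\text{ treated}\\ f\text{ a facet of }\Gamma}}\psi(\Gamma)^{-1/2}=O\Bigl(\frac1b\sum_f\mu(f)^2\Bigr).$$
By Lemma 8, this has expectation $O(pv_J/b)$. So the stage adds $O(pn/b)$ walls and loses $O(v_J/b)$ points in expectation. There are at most $L$ rounds, and (d) follows.

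It remains to prove (a). By Lemma 7(c), all regions that we form have $\sigma\le964bL$. We represent the split of a region $\Gamma$ in three stages. First, one step adds the new walls to $\mathcal W(\Gamma)$. The resulting system has size at most $1206bL$ by Lemma 7(b), and the step is legal by Lemma 3(b). Next, nodes with two children separate the new regions. Last, one step for each new region $\Gamma'$ drops the walls outside $\mathcal W(\Gamma')$. By Lemma 3(c) this leaves its territory unchanged, and the final territories are as stated. There are at most $3n$ walls and $2n$ regions, so the height is at most $9n^2$. □

## 5 Computing the rankings

Theorem 2 retains a $\delta^{O(1)}$ fraction of a set of density $\delta$, with $b$ an absolute constant. That is enough for a greedy construction of the sparse graphs.

**Theorem 3** *There are an absolute constant $\kappa$ and a randomized polynomial-time algorithm that computes a good, $\kappa$-sparse ranking of $S$.*

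**Proof** We use recursion on $n$. For $i=1,2,\dots$ we build a graph $G_i$, stopping at the first complete graph. The rank of a pair is the first $i$ for which it is in $G_i$. Put $\delta=2^{-i}$. If $n<\delta^{-8}$, let $G_i$ be complete. Otherwise set
$$b=\max\{b_0,4C\},\qquad p=\delta^3/32,\qquad\gamma=\delta^5/(512b^2),\qquad K=\lceil K(\gamma)\rceil.$$
Note that $p$ is a power of two and $p\ge1/n$. Starting with an empty graph $G$, we perform $8K/\delta^3$ *trials*.

A trial draws fresh samples as in §4. It gives up if $\sum_j|R_j|>\delta n$. This sum has expectation at most $4pn$, so giving up has probability at most $\delta^2/8$. Otherwise the trial ranks the sets $R_j$ recursively and puts $\Omega=S$. Call a leaf *useful* if its territory has a pair that is not in $G$ and lies in an allowed halfspace. This can be tested by trying the $O(n^3)$ subsets cut off by halfspaces.

Over all roots, we find a plan with the most useful leaves, and take one such pair from each. By Lemma 6 these pairs form an exposed matching. If it has at least $\gamma n$ pairs, the trial *succeeds* and adds them to $G$. By Theorem 1, at most $K$ trials succeed.

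Suppose that before a trial there is an exposed matching $M$ with at least $\delta n$ pairs, none of them in $G$. We claim that the trial succeeds with probability at least $\delta^2/8$. For the analysis, imagine that the $R_j$ are ranked even if the trial gives up. If $R_j=S$ we use the constant ranking 1, which is good. Theorem 2 does not need sparsity.

Take two pairs of $M$ as the root and the others as the blocks of $Q$. Then $|Q|\ge2\delta n-4\ge\delta n$. Theorem 2 with $\lambda=4i\le L$ gives
$$\mathbb E|Q^*|\ge\delta^2n-\delta^4n\ge\tfrac34\delta^2n.$$
So $|Q^*|\ge\delta^2n/2$ with probability at least $\delta^2/4$.

For a pair $e\in M$ contained in $Q^*$, the halfspace $g_e$ contains no root point and no endpoint of a wall. By Lemma 3(a), $e$ lies in the territory of one leaf, where $g_e$ is allowed. One point of $e$ is a vertex of the hull of all points matched by $M$. That point is a vertex of $\operatorname{conv}V$ or lies outside $\operatorname{conv}V$. By Theorem 2(c), a region therefore holds at most $3b^2+b^2/p\le4b^2/p$ of these pairs. If $|Q^*|\ge\delta^2n/2$, at least $(\delta^2n/4)\cdot p/(4b^2)=\gamma n$ leaves are useful. Subtracting the probability of giving up proves the claim.

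It follows that the expected number of trials begun while such an $M$ exists is at most $8K/\delta^2$. So one remains after the last trial with probability at most $\delta$. We obtain $G_i$ from $G$ by deleting the edges at the at most $\delta n$ points of degree above $K/\delta$. The largest exposed matching outside $G_i$ then has expected size at most $\delta n+\delta n/2+\delta n$, so the ranking is good.

The degrees in $G_i$ are $2^{O(i)}$, with a constant that depends only on Theorems 1 and 2. This determines $\kappa$.

Outside its recursive calls the algorithm takes polynomial time. For each $i$ it performs $2^{O(i)}$ trials, and each trial recurses on sets of total size at most $2^{-i}n$. For a large enough constant $a$ we have $\sum_{i\ge1}2^{O(i)}(2^{-i}n)^a\le n^a/2$. By induction, the running time is $O(n^a)$. □

## 6 Approximating the maximum discrepancy of $k$-hedra

We return to a training sequence of $n\ge2$ examples, which may be repeated or coplanar. Let $\mathrm{OPT}$ be the least number of errors of a $k$-hedron.

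**Theorem 4** *Given $n$ labeled points in $\mathbb R^3$, an integer $k\ge1$ and $0<\epsilon<1$, we can compute in $n^{O(1/\epsilon^3)}$ time a $k$-hedron that, with probability at least $1/2$, makes at most $\mathrm{OPT}+\epsilon n$ errors.*

*Consequently, $k$-hedra in $\mathbb R^3$ are properly agnostic PAC-learnable, with excess error $\epsilon$ and confidence $1-\delta$, from $m=O((k+\log(1/\delta))/\epsilon^2)$ examples in $m^{O(1/\epsilon^3)}$ time.*

**Proof** We may assume $k\le n$. Let $\Omega$ be the multiset of example points. List one halfspace for each of the $O(n^3)$ subsets of $\Omega$ that a halfspace can cut off, with no example on its boundary. Enclose each example in a tetrahedron so small that it misses all these boundary planes. Choose the tetrahedra so that their $4n$ vertices are in general position. These vertices form the set $S$.

Let $p$ be the power of two with $k/(2n)<p\le k/n$, and let $b=\lceil b_1/\epsilon\rceil$ for a large constant $b_1$. Draw the samples of §4 and rank them by Theorem 3.

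A *solution* is a plan together with at most $b^3$ allowed halfspaces at each leaf. Its hypothesis removes these halfspaces and the halfspaces of all walls. Its *count* is the number of leaf halfspaces plus the number of walls introduced by the steps. Its error is the number of negative examples plus the sum of $\chi$ over the removed examples. By Lemma 6, the latter sum has one term for each step and one term for the territory of each leaf. So, for every root and every count $s\le2k$, dynamic programming finds a solution of least error. This takes $n^{O(\kappa b+b^3)}$ time.

If a solution has more than $k$ halfspaces, assign each removed example to one halfspace containing it, and keep the $k$ halfspaces with the most examples. This adds at most $n(s-k)/k$ errors. We output the best of these hypotheses and of a hypothesis that excludes all examples.

For the analysis, let $P$ be an optimal $k$-hedron defined by listed halfspaces. If it contains no positive example, then excluding all examples is optimal. Otherwise take the tetrahedron of one positive example in $P$ as the root. Let $Q$ consist of the vertices of the tetrahedra of the other positive examples in $P$, in blocks of size one. Theorem 2 with $\lambda=1$ gives
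$$\mathbb E|Q\setminus Q^*|=O(n/b),\qquad\mathbb E|\mathcal W|=O(k/b).$$

A halfspace $h$ removed by $P$ contains no root point and no point of $Q$. If it contains an example outside $H(\mathcal W)$, then by Lemma 3(a) all such examples lie in the territory of one leaf, where $h$ is allowed. We assign $h$ to that leaf.

If a leaf receives more than $b^3$ halfspaces, we replace them by the halfspaces beyond the facets of its region. There are at most $b^2$ of these, and they are allowed by Lemma 3(b). They contain every point of the region outside $\operatorname{conv}V$, and hence every point of the territory that the replaced halfspaces contained. This happens at no more than $k/b^3$ leaves. By Theorem 2(c), the replacements contain at most $(k/b^3)(b^2/p)\le2n/b$ points of $Q^*$ in all.

The resulting solution has count at most $k+|\mathcal W|$, and it removes every example that $P$ removes. If it removes a positive example of $P$, it also removes a vertex of that example's tetrahedron. Such a vertex is not in the root. So it lies in $Q\setminus Q^*$ or is one of the at most $2n/b$ points just counted. The error of the output therefore exceeds $\mathrm{OPT}$ by at most
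$$|Q\setminus Q^*|+\frac{2n}b+\frac{n|\mathcal W|}k.$$
This bound also holds, trivially, when $|\mathcal W|>k$. Its expectation is $O(n/b)$, and Markov's inequality proves the first claim.

The VC-dimension of $k$-hedra in three dimensions is at most $4k$ ([DG], Lemma 6). Hence, with probability $1-\delta/2$, a sample of the stated size estimates the errors of all $k$-hedra within $\epsilon/4$ ([SB], Theorem 6.8). Run the algorithm $\lceil\log(2/\delta)\rceil$ times on the sample with parameter $\epsilon/2$, and keep the best output. □

With $k=n$, Theorem 4 approximates the least error of an arbitrary convex set within $\epsilon n$. Computing that error exactly is NP-hard ([ALP], Theorem 3.6). So the running time cannot be polynomial in both $n$ and $1/\epsilon$ unless NP = RP. The construction of [ALP], applied to cubic graphs, also shows that the dimension cannot be raised. We include the short argument.

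**Theorem 5** *There is an $\epsilon_0>0$ such that, in $\mathbb R^4$ and with $k$ part of the input, it is NP-hard to find an intersection of halfspaces with at most $\mathrm{OPT}+\epsilon_0n$ errors, even if it may use more than $k$ halfspaces.*

**Proof** It is NP-hard to approximate the minimum vertex cover of a cubic graph within some constant factor above 1 ([AK]). Given such a graph with $N$ vertices, place positive examples at the points $(i,i^2,i^3,i^4)$ for $1\le i\le N$. Any two of these points span an edge of their convex hull. Place a negative example at the midpoint of each edge of the graph, and let $k=3N/2$.

A convex hypothesis with $t$ errors gives a vertex cover of size at most $t$: take the excluded vertices, and one endpoint for each included midpoint. Conversely, the hull of the complement of a vertex cover contains no midpoint, and $k$ halfspaces separate it from all of them. So $\mathrm{OPT}$ is the size of a minimum vertex cover, which is at least $N/2=n/5$. An additive error of $\epsilon_0n$ would give an approximation within the factor $1+5\epsilon_0$. □

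## 7 Open problems and further directions

The constants in our exponents are very large, and the algorithm is not practical. The first question is whether the dependence on $\epsilon$ can be moved out of the exponent, to give a running time of $f(\epsilon)\,k^{O(1)}$. It would also be useful to know the true exponent in Theorem 1, and to construct the sparse graphs directly and deterministically.

Our guarantee is additive, as agnostic learning requires. It gives a $(1-\epsilon)$-approximation of the maximum discrepancy when that maximum is a fixed fraction of $n$. It does not settle whether a constant factor can be achieved for all inputs in three dimensions, a question of [ALP].
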